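\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\asym}{asym}
\DeclareMathOperator{\im}{Im}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lbar}{\overline{\mathcal L}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\eps}{\varepsilon}

\title{Exact Spectral Barycentres of Graphs\\ Sampled from a General Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barycentre summarizes a sample of graphs by one weighted graph. When graphs are compared through the eigenvalues of their normalized Laplacians, the natural candidate is a graph with the sample mean spectrum. It is not clear that such a graph exists, or that it can keep the communities of the sample. Meyer flattened the bulk of the mean spectrum. For a balanced stochastic block model whose population matrix is given to the algorithm, he proved that the resulting Laplacian is within $O(\sqrt{\log n/n})$ of the population Laplacian. We treat well-conditioned block models with unequal blocks and a general connection matrix, and we use only the unaligned sample. For expected degree $d\ge C\log n$ we obtain the error $O(1/d)$, with a matching lower bound when $d=o(n)$. When the edge probabilities are comparable and $d\gg n^{8/9}\log^2n$, no flattening is needed. We construct a weighted graph whose $n$ eigenvalues are exactly the sample mean eigenvalues. It has the communities of the model, and no other barycentre has a Laplacian closer to the population Laplacian in operator norm. We also show that Soules bases cannot give these results for unbalanced models.
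\end{abstract}

\section{Introduction, statement of the problem, and related work}

\subsection{The barycentre graph and its spectrum}

To summarize graphs $G^{(1)},\dots,G^{(T)}$ whose vertices have not been matched, one needs a notion of mean that ignores vertex labels. Spectra provide such a notion.

Let $\cS$ be the set of symmetric $n\times n$ matrices with nonnegative entries. For $A\in\cS$ with degree matrix $D=\diag(A\one)$, put
\[
N(A)=D^{-1/2}AD^{-1/2},\qquad \cL(A)=\id-N(A).
\]
An isolated vertex gives a zero row of $N(A)$. Let $\mu(A)$ be the nonincreasing list of eigenvalues of $N(A)$, so that the normalized Laplacian $\cL(A)$ has eigenvalues $1-\mu_k(A)$. If $A^{(t)}$ is the adjacency matrix of $G^{(t)}$, a \emph{barycentre} is a minimizer over $A\in\cS$ of
\begin{equation}\label{frechet}
\sum_{t=1}^T\|\mu(A)-\mu(A^{(t)})\|^2=T\|\mu(A)-\bar\mu\|^2+\text{const},
\qquad \bar\mu=\frac1T\sum_{t=1}^T\mu(A^{(t)}).
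\end{equation}
We call $A$ an \emph{exact barycentre} if $\mu(A)=\bar\mu$. If there is one, then the exact barycentres are precisely the minimizers of \eqref{frechet}.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. An event holds a.a.s.\ if its probability tends to one as $n\to\infty$.

\subsection{Formulation of the problem}

The minimization says nothing about eigenvectors. Meyer \cite{Meyer} proposed to choose them so that the barycentre resembles the population, which is described by the matrix $P$ of edge probabilities and by $\Lbar=\cL(P)$.

Suppose that there are $M$ communities. Let $K$ index the $M$ entries of $\bar\mu$ of largest modulus. The other entries form the \emph{bulk}. For an orthogonal matrix $\Psi=[\psi_1\cdots\psi_n]$, define
\[
\cL_n(\Psi)=\id-\sum_{k=1}^n\bar\mu_k\psi_k\psi_k^\top,\qquad
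\cL_M(\Psi)=\id-\sum_{k\in K}\bar\mu_k\psi_k\psi_k^\top .
\]
The first matrix has the mean Laplacian spectrum. The second is the regularized estimator of \cite{Meyer}, where $K=\{1,\dots,M\}$. We ask two questions.
\begin{enumerate}
\item How close to $\Lbar$ can $\cL_M(\Psi)$ be, when $\Psi$ is computed from the sample?
\item Can $\cL_n(\Psi)$ be the normalized Laplacian of a graph that has the communities of $P$?
\end{enumerate}

\subsection{State of the art}

The main result of \cite{Meyer} concerns the first question, for $M$ blocks of equal size with edge probability $p$ inside blocks and $q$ between them. A greedy search among Soules bases \cite{Soules,ENN} returns $\Psi$ with $\|\cL_M(\Psi)-\Lbar\|_F=O(\sqrt{\log n/n})$ a.a.s. The proof uses eigenvalue estimates from \cite{LT}, and it assumes that the search is run on $P$ itself. That paper leaves open the analysis with sampled input, including the clustering step. It also suggests that the same algorithm should work for unbalanced models.

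The second question is also open in \cite{Meyer}. (The first version of that paper announces a positive answer, but argues with the limiting eigenvalues in place of $\bar\mu$.) Ferguson and Meyer \cite{FM} approximate a Fr\'echet mean defined through the leading adjacency eigenvalues. Soules bases solve the inverse eigenvalue problem for the combinatorial Laplacian \cite{DLV}, where the diagonal is unconstrained. Hadamard and Fourier bases realize certain lists as spectra of symmetric doubly stochastic matrices, when the $\ell^1$ norm of the non-Perron eigenvalues is at most one \cite{JP,GK}. Our bulk has $\ell^1$ norm of order at least $\sqrt n$.

Fan et al.\ \cite{Fan} give asymptotic expansions for the outlying eigenvalues of normalized Laplacians, when the degrees exceed a power of $\log n$. The second-order bias behind our lower bound is therefore a known phenomenon. We give a direct proof that holds down to logarithmic degrees.

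\subsection{The stochastic block model}

Fix $M\ge2$ and $c_0\in(0,1)$. Let $B_1,\dots,B_M$ partition the vertices, with $|B_a|=n_a$. Let $Q$ be a symmetric $M\times M$ matrix of probabilities, which may depend on $n$. Put $P_{ij}=Q_{ab}$ for $i\in B_a$ and $j\in B_b$, diagonal included. A sample graph has no loops, and its edges appear independently with probabilities $P_{ij}$. Define
\[
d=n\max_{a,b}Q_{ab},\qquad d_a=\sum_bn_bQ_{ab},\qquad
\Theta_{ab}=Q_{ab}\sqrt{\frac{n_an_b}{d_ad_b}} .
\]
Let $Z$ have columns $z_a=n_a^{-1/2}\one_{B_a}$. Then $\Lbar=\id-Z\Theta Z^\top$. Let $\theta$ be the nonincreasing list of eigenvalues of $\Theta$. We use two hypotheses.
\begin{itemize}
\item[(A)] $n_a\ge c_0n$, $d_a\ge c_0d$ and $|\theta_a|\ge c_0$ for all $a$. Also $d\ge C_0\log n$, for a sufficiently large $C_0=C_0(M,c_0)$.
\item[(B)] $c_0d/n\le Q_{ab}\le1-c_0$ for all $a,b$.
\end{itemize}
Both hold for the balanced model with fixed $0<q<p<1$. They allow unequal sizes and degrees, as well as disassortative blocks.

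The $T$ graphs are independent, with $1\le T\le e^n$. Each is observed after its own unknown relabelling, and we write $P$ in the labelling of $G^{(1)}$. Only $M$ is known. Constants $c,C>0$ depend only on $M$ and $c_0$, and $n$ is always large.

\subsection{Content of the paper: overview of the results}

Section~\ref{sec:alg} gives a polynomial-time algorithm that returns orthonormal vectors $(\widehat\psi_k)_{k\in K}$ and a diagonal matrix $\widehat D$. Let $\widehat\Psi$ be any orthogonal completion of these vectors.

\begin{theorem}[The regularized barycentre]\label{thm:reg}
Assume (A).
\begin{enumerate}
\item[(i)] We have $\|\cL_M(\widehat\Psi)-\Lbar\|_F=\OP(1/d)$, and
\[
\|\cL_M(\widehat\Psi)-\Lbar\|_F\le\min_\Psi\|\cL_M(\Psi)-\Lbar\|_F+\OP\big((nd)^{-1/2}\big).
\]
\item[(ii)] The matrix $\widehat P=\widehat D^{1/2}(\id-\cL_M(\widehat\Psi))\widehat D^{1/2}$ satisfies $\max_{i,j}|\widehat P_{ij}-P_{ij}|=\OP(1/n)$. If $n\min Q_{ab}\to\infty$, then a.a.s.\ $\widehat P\in\cS$ and $\cL(\widehat P)=\cL_M(\widehat\Psi)$.
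\item[(iii)] If (B) holds and $d=o(n)$, then $\min_\Psi\|\cL_M(\Psi)-\Lbar\|_F\ge c/d$ a.a.s.
\end{enumerate}
\end{theorem}

For fixed edge probabilities, the error bound falls from $\sqrt{\log n/n}$ to $1/n$. In the setting of (iii), our basis is within a factor $1+o_{\mathbb P}(1)$ of the best basis chosen with knowledge of $P$. Our main result answers the second question.

\begin{theorem}[The exact barycentre]\label{thm:exact}
Assume (A), (B) and $d/(n^{8/9}\log^2n)\to\infty$. A.a.s.\ the completion $\widehat\Psi$ can be chosen, in randomized polynomial time, so that
\[
A^*=\widehat D^{1/2}\big(\id-\cL_n(\widehat\Psi)\big)\widehat D^{1/2}
\]
has the following properties.
\begin{enumerate}
\item[(i)] It has zero diagonal and positive off-diagonal entries, and $\cL(A^*)=\cL_n(\widehat\Psi)$. In particular, $A^*$ is an exact barycentre.
\item[(ii)] $A^*\one_{B_b}=\widehat P\one_{B_b}$ for all $b$. Thus all vertices of $B_a$ have the same total weight $n_bQ_{ab}+\OP(1)$ towards $B_b$.
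\item[(iii)] $\|\cL(A^*)-\Lbar\|=\min_\Psi\|\cL_n(\Psi)-\Lbar\|\le C/\sqrt d$.
\end{enumerate}
Moreover, $\min_\Psi\|\cL_n(\Psi)-\Lbar\|_F\ge c\sqrt{n/d}$ a.a.s.
\end{theorem}

By the last assertion, the Laplacian of a minimizer of \eqref{frechet} never approaches $\Lbar$ in Frobenius norm. This is why (iii) uses the operator norm.

\section{A tour of the main ideas}

\noindent\textbf{Idea 1.} Merge each community of one sample graph into a single vertex. The normalized adjacency matrix of this quotient graph supplies the leading eigenvectors. It is also an orthogonal compression of $N(A)$, with a residual of norm $O(d^{-1/2})$. The outlying eigenvalues feel the square of this residual, which gives the rate $1/d$.

\medskip\noindent\textbf{Idea 2.} The leading eigenvectors produce a positive background with entries of order $1/n$. The bulk must be carried by a matrix $X$ that cancels the diagonal of this background and whose negative entries hide beneath it. The next lemma makes this precise.

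\begin{lemma}\label{lem:reduce}
Let $v_1,\dots,v_M>0$, and let $\widehat D$ be diagonal with entries $v_a/n_a$ on $B_a$. Let $\Theta^*$ be symmetric and fix the vector $(\sqrt{v_a})_a$. If $X$ is symmetric and $XZ=0$, then
\[
A_X=\widehat D^{1/2}(Z\Theta^*Z^\top+X)\widehat D^{1/2}
\]
satisfies $A_X\one=\widehat D\one$, and $A_X\one_{B_b}$ does not depend on $X$. Hence $N(A_X)=Z\Theta^*Z^\top+X$ whenever the latter matrix is nonnegative.
\end{lemma}

\begin{proof}
The vector $\widehat D^{1/2}\one_{B_b}=\sqrt{v_b}\,z_b$ lies in the kernel of $X$. The sum of these vectors is $\widehat D^{1/2}\one$, and $Z\Theta^*Z^\top$ fixes it.
\end{proof}

\noindent\textbf{Idea 3.} A random basis for the bulk would give entries of both signs and of size $(nd)^{-1/2}$, which is too large. However, the bulk is nearly symmetric about zero, and an exactly symmetric list is the spectrum of a weighted matching. We start from a matching and spread the defect of symmetry thinly, using Walsh--Hadamard vectors. Disjoint plane rotations then make both the spectrum and the diagonal exact.

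\subsection{Organization of the paper}

Section~\ref{sec:soules} explains why we leave the Soules library. Sections~\ref{sec:alg} and~\ref{sec:rec} derive Theorems~\ref{thm:reg} and~\ref{thm:exact} from three lemmata and a deterministic inverse eigenvalue theorem. These are proved in Section~\ref{sec:proofs}, after the discussion in Section~\ref{sec:disc}.

\section{Soules bases: an obstruction}\label{sec:soules}

A Soules basis starts from a nonnegative unit vector $\psi_1$. Each later vector comes from splitting a set of vertices in two and rescaling $\psi_1$ on the two parts \cite{Soules,ENN}. We need only one consequence: $\psi_2$ is the entrywise product of $\psi_1$ with a two-valued vector.

The algorithm of \cite{Meyer} takes $\psi_1=n^{-1/2}\one$, so its estimator annihilates $\one$. Part (i) below therefore rules out the suggested extension of that algorithm to unbalanced models. Part (ii) shows that changing $\psi_1$ does not repair it.

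\begin{proposition}
Let $Q_{aa}=p_a$ and $Q_{ab}=q$ for $a\ne b$, with fixed $p_a>q>0$. Suppose that $n_a/n\to\pi_a>0$, and let $\rho_a=\lim d_a/n$. Then $\liminf\|\cL-\Lbar\|>0$ for any sequence of matrices $\cL$ of either of the following kinds.
\begin{enumerate}
\item[(i)] $\cL\one=0$, provided that the $\rho_a$ are not all equal.
\item[(ii)] $\cL=\Psi\diag(\lambda)\Psi^\top$, with $\lambda$ nondecreasing and $\Psi$ a Soules basis for any ordering of the vertices, provided that $M\ge3$ and the $\rho_a$ are distinct.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $\Theta$ converges to $\Theta_\infty=\diag(s)+ww^\top$, where $s_a=1-q/\rho_a\in(0,1)$ and $w_a=\sqrt{q\pi_a/\rho_a}$. This limit has positive entries, so its fixed vectors are the multiples of $(\sqrt{\pi_a\rho_a})_a$. In case (i),
\[
\|\cL-\Lbar\|\ge n^{-1/2}\|\Lbar\one\|\longrightarrow\|(\id-\Theta_\infty)(\sqrt{\pi_a})_a\|>0 .
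\]

In case (ii), the eigenvalues $1=\vartheta_1>\vartheta_2>\cdots$ of $\Theta_\infty$ strictly interlace the $s_a$, so they are simple and positive. The unit eigenvectors are $u_k\propto(w_a/(\vartheta_k-s_a))_a$. The ratio $u_2(a)/u_1(a)$ is proportional to $1+(1-\vartheta_2)/(\vartheta_2-s_a)$, and takes $M\ge3$ values.

Suppose that $\|\cL-\Lbar\|\to0$ along a subsequence. By the Davis--Kahan theorem, $\|\psi_k-Zu_k\|\to0$ for $k=1,2$, up to signs. Each block then contains a vertex where both errors are $o(n^{-1/2})$. At these vertices $\psi_2/\psi_1$ has $M$ distinct limits, although it takes only two values.
\end{proof}

\section{The leading eigenvectors}\label{sec:alg}

\subsection{The algorithm}

\begin{enumerate}
\item Compute $\bar\mu$ and $K$.
\item Split $G^{(1)}$ into $M$ classes by spectral clustering with $2$-approximate $k$-means \cite[Algorithm 1]{LR}.
\item Repeat the following $\lceil\log_2n\rceil$ times. For each vertex $i$, let $x_i\in\R^M$ count its neighbours in the current classes. Average the $x_i$ over each class. Move every vertex $i$ to the class whose average is nearest to $x_i$.
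\item With the final classes as blocks and $A=A^{(1)}$, compute
\begin{equation}\label{quotient}
e_{ab}=\one_{B_a}^\top A\one_{B_b},\qquad v_a=\sum_be_{ab},\qquad\widehat\Theta_{ab}=e_{ab}/\sqrt{v_av_b}.
\end{equation}
Write $\widehat\Theta=\widehat U\diag(\widehat\theta)\widehat U^\top$, where $\widehat\theta$ is nonincreasing and the first column of the orthogonal matrix $\widehat U$ is proportional to $(\sqrt{v_a})_a$.
\item Return the columns of $Z\widehat U$, in order, as $(\widehat\psi_k)_{k\in K}$. Return $\widehat D$ as in Lemma~\ref{lem:reduce}.
\end{enumerate}
Step 3 is a Lloyd-type refinement, a standard route to exact recovery; compare \cite{LZ}.

\subsection{Theoretical guarantees}

For one sample graph, put $W=A-P$ and $\eps_0=c_0^{5/2}/(16M)$. Define the event
\[
\cE=\big\{\|W\|\le C\sqrt d\ \text{ and }\ \|W\one_{B_b}\|_\infty\le\eps_0d\text{ for all }b\big\}.
\]
Lei and Rinaldo \cite[Theorem 5.2]{LR} prove that $\|A-\E A\|\le C_s\sqrt d$ with probability at least $1-n^{-s}$, for any fixed $s$, when $d\ge\log n$. Together with Chernoff's bound this gives $\mathbb P(\cE)\ge1-n^{-3}$, if $C_0$ is large. On $\cE$ all degrees lie in $[c_0d/2,2d]$.

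\begin{lemma}\label{lem:cluster}
Under (A), Steps 2 and 3 a.a.s.\ return the blocks, up to their numbering.
\end{lemma}

Suppose that $\Theta$ has $M_+$ positive eigenvalues. Let $K_0$ consist of the first $M_+$ and the last $M-M_+$ indices in $\{1,\dots,n\}$.

\begin{lemma}\label{lem:outliers}
Assume (A). For one sample graph let $\mu=\mu(A)$, and define $\widehat\Theta$ by \eqref{quotient} with the true blocks. On $\cE$,
\[
\|\mu_{K_0}-\widehat\theta\|\le C/d,\qquad\max_{k\notin K_0}|\mu_k|\le C/\sqrt d,\qquad\|\mu_{K_0}\|^2\ge\|\widehat\theta\|^2 .
\]
Moreover $\E[\|\widehat\Theta-\Theta\|_F;\cE]\le C/\sqrt{nd}$. If (B) holds, then $\|\mu_{K_0}\|^2\ge\|\widehat\theta\|^2+c/d$ a.a.s.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Call a sample graph \emph{good} if $\cE$ holds for it. By Markov's inequality, the proportion of other graphs is a.a.s.\ at most $n^{-2}$. Discarding them then changes each $\bar\mu_k$ by at most $2n^{-2}$. Since $d\le n$, Lemma~\ref{lem:outliers} and Markov's inequality give $K=K_0$ a.a.s., and
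\begin{equation}\label{meanout}
\|\bar\mu_K-\theta\|=\OP(1/d).
\end{equation}
Some sample graph is empty with probability at most $Te^{-cnd}=o(1)$, so $\bar\mu_1=1$ a.a.s. We work on these events and on that of Lemma~\ref{lem:cluster}.

(i) Put $\Theta^*=\widehat U\diag(\bar\mu_K)\widehat U^\top$. Then $\cL_M(\widehat\Psi)=\id-Z\Theta^*Z^\top$. By the Hoffman--Wielandt inequality,
\[
\|\cL_M(\widehat\Psi)-\Lbar\|_F=\|\Theta^*-\Theta\|_F
\le\|\bar\mu_K-\widehat\theta\|+\|\widehat\Theta-\Theta\|_F
\le\|\bar\mu_K-\theta\|+2\|\widehat\Theta-\Theta\|_F .
\]
The same inequality gives $\min_\Psi\|\cL_M(\Psi)-\Lbar\|_F=\|\bar\mu_K-\theta\|$. Now apply \eqref{meanout} and Lemma~\ref{lem:outliers}.

(ii) Put $\widehat d_a=v_a/n_a$. The entries of $\widehat P$ are $\Theta^*_{ab}(\widehat d_a\widehat d_b/(n_an_b))^{1/2}$. Chebyshev's inequality gives $\widehat d_a/d_a=1+\OP((nd)^{-1/2})$. The entrywise error is therefore $(d/n)\,\OP(1/d)$. The second claim follows from Lemma~\ref{lem:reduce} with $X=0$, since $\bar\mu_1=1$.

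(iii) For each good graph, with its own $\mu$ and $\widehat\Theta$,
\[
2\langle\theta,\mu_K-\theta\rangle=\|\mu_K\|^2-\|\theta\|^2-\|\mu_K-\theta\|^2
\ge\big(\|\mu_K\|^2-\|\widehat\theta\|^2\big)-C\|\widehat\Theta-\Theta\|_F-C/d^2 .
\]
The term in parentheses is nonnegative. By Markov's inequality, it is a.a.s.\ at least $c/d$ for half of the sample. Averaging gives
\[
2\langle\theta,\bar\mu_K-\theta\rangle\ge c/(2d)-\OP\big((nd)^{-1/2}\big)-C/d^2 .
\]
Since $d=o(n)$ and $\|\theta\|\le\sqrt M$, the claim follows.
\end{proof}

\section{The reconstruction of the exact barycentre}\label{sec:rec}

\subsection{The bulk of the mean spectrum}

For a nonincreasing list $x$ of length $n'$, let $F_x(s)=\#\{k:x_k\le s\}$, and define
\begin{equation}\label{asym}
\asym(x)=\sum_{k=1}^{n'}|x_k+x_{n'+1-k}|=\int_\R|F_x(s)-F_{-x}(s)|\,ds .
\end{equation}

\begin{lemma}\label{lem:bulk}
Assume (A) and (B), and let $\nu_1\ge\dots\ge\nu_{n-M}$ be the bulk of $\bar\mu$. Then $\asym(\nu)=\OP(n\log n/d)$. Also, a.a.s.\ $\max_k|\nu_k|\le C/\sqrt d$ and $\nu_{\lceil cn\rceil}\ge c/\sqrt d$.
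\end{lemma}

\subsection{An inverse eigenvalue theorem for nearly symmetric lists}

\begin{theorem}\label{thm:inverse}
Fix $M\ge2$ and $\delta\in(0,1/4]$, and let $n$ be large. Suppose that all blocks have size at least $\delta n$. Let $r>0$ satisfy $1\le nr^2\le n^{1/8}$, and put $\kappa=nr^2\log^2n$. Let $\nu_1\ge\dots\ge\nu_{n-M}$ satisfy
\[
\max_k|\nu_k|\le r,\qquad\nu_{\lceil\delta n\rceil}\ge\delta r,\qquad\asym(\nu)\le nr\kappa^{-4}.
\]
Let $t\in\R^n$ be constant on blocks, with $\|t\|_\infty\le r\kappa^{-2}$ and $\sum_it_i=\sum_k\nu_k$.

Then there is a symmetric matrix $X$ with $XZ=0$, with spectrum $\nu$ on the orthogonal complement of the columns of $Z$, and with
\[
X_{ii}=t_i,\qquad X_{ij}\ge-\frac{C(M,\delta)}{n\sqrt{\log n}}\quad(i\ne j).
\]
A randomized polynomial-time construction finds $X$ with probability $1-O(1/n)$.
\end{theorem}

Running times refer to real arithmetic, with symmetric eigendecomposition as a primitive.

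\subsection{The adjacency matrix of the barycentre}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $r=C/\sqrt d$ with $C\ge1$ large, and take $\delta$ small. Then $1\le nr^2\le n^{1/8}$, and
\[
\frac{nr\kappa^{-4}}{n\log n/d}\asymp\frac{d^{9/2}}{n^4\log^9n}\longrightarrow\infty .
\]
By Lemma~\ref{lem:bulk}, the bulk a.a.s.\ satisfies the hypotheses of Theorem~\ref{thm:inverse}.

Keep $\Theta^*$ from the proof of Theorem~\ref{thm:reg}, and set $t_i=-\Theta^*_{aa}/n_a$ on $B_a$. Then $\|t\|_\infty\le C/n\le r\kappa^{-2}$. Every $N(A^{(t)})$ has trace zero, so $\sum_it_i=-\tr\Theta^*=\sum_k\nu_k$. Let $X$ be given by Theorem~\ref{thm:inverse}. Complete $\widehat\Psi$ with the eigenvectors of $X$ that are orthogonal to the columns of $Z$, so that
\[
\id-\cL_n(\widehat\Psi)=Z\Theta^*Z^\top+X .
\]
This matrix has zero diagonal. By (B) we have $\Theta_{ab}\ge c_0^2$, and we know that $\|\Theta^*-\Theta\|=\OP(1/d)$. Its off-diagonal entries are therefore a.a.s.\ at least $(c_0^2/2-o(1))/n$. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:reg}(ii) now give (i) and (ii).

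The matrix $\Lbar-\cL(A^*)$ is the orthogonal direct sum of $Z(\Theta^*-\Theta)Z^\top$ and $X$. Since $\|X\|=\max_k|\nu_k|\ge c/\sqrt d$, its norm is a.a.s.\ $\max_k|\nu_k|$. For $k\notin K$, the $k$th eigenvalue of $Z\Theta Z^\top$ is zero. The Weyl and Hoffman--Wielandt inequalities therefore give, for every $\Psi$,
\[
\|\cL_n(\Psi)-\Lbar\|\ge\max_k|\nu_k|,\qquad\|\cL_n(\Psi)-\Lbar\|_F\ge\|\nu\|\ge c\sqrt{n/d}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

One basis answers both questions of the introduction. Its $M$ leading vectors give the regularized barycentre. Its other vectors turn the whole mean spectrum into a graph, without changing the weight from any vertex to any community.

The two theorems have different ranges. Theorem~\ref{thm:reg} holds down to logarithmic degrees, whereas we prove exactness only for $d\gg n^{8/9}\log^2n$. We do not claim that this exponent is sharp, and the existence of exact barycentres for sparser samples remains open. The graph $A^*$ is weighted, as \eqref{frechet} allows, and some weights can have order $\sqrt d$. We have not treated a growing number of blocks or graphs of different sizes, and we report no experiments.

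\section{Additional proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:cluster}}

Let $\Delta=\diag(d_a)$. Since $P=Z\Delta^{1/2}\Theta\Delta^{1/2}Z^\top$, the matrix $P$ has rank $M$ and smallest nonzero singular value $\varsigma\ge c_0^2d$. By \cite[Theorem 3.1]{LR}, when $Md/\varsigma^2$ is small, Step 2 misclassifies a proportion $O(Md/\varsigma^2)$ of each block with probability at least $1-1/n$. So the initial set $S$ of errors has $|S|\le Cn/d$. We show that on $\cE$ each round at least halves any error set of this size.

Put $q_a=(n_bQ_{ab})_b$ and $\gamma=c_0^{5/2}d$. The matrix with rows $q_a$ is $\diag(n_a)^{-1/2}\Delta^{1/2}\Theta\Delta^{1/2}\diag(n_a)^{1/2}$. Its singular values are at least $\gamma$, so $\|q_a-q_b\|\ge\gamma$ for $a\ne b$. For $i\in B_a$ we have
\[
\|x_i-q_a\|\le\gamma/16+2(A\one_S)_i .
\]
All degrees are at most $2d$, so the average of class $a$ is within $\gamma/16+Cd|S|/n\le\gamma/8$ of $q_a$. Hence $i$ is assigned correctly whenever $(A\one_S)_i\le\gamma/8$.

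Since $(P\one_S)_i\le C$, every wrongly assigned vertex has $(W\one_S)_i\ge\gamma/9$. There are at most $81\|W\|^2|S|/\gamma^2\le|S|/2$ such vertices. \qed

\subsection{Proof of Lemma~\ref{lem:outliers}}

Work on $\cE$. Write $N=N(A)$, $\overline D=\diag(P\one)$ and $\Gamma=\overline D^{1/2}D^{-1/2}$. Then $\|\Gamma^{\pm1}\|\le C$ and
\begin{equation}\label{Gamma}
\|\Gamma^{\pm1}-\id\|_F\le C\|W\one\|/d\le C\sqrt{n/d}.
\end{equation}
Let $V$ have the orthonormal columns $v_a^{-1/2}D^{1/2}\one_{B_a}$. These are the normalized columns of $\Gamma^{-1}Z$, and $V^\top NV=\widehat\Theta$. By \eqref{Gamma}, both $V$ and $\Gamma Z$ are within $C/\sqrt d$ of $Z$. Since $N=(\Gamma Z)\Theta(\Gamma Z)^\top+D^{-1/2}WD^{-1/2}$, we obtain
\[
\|N-V\Theta V^\top\|\le C/\sqrt d .
\]

Decompose $N$ along the range of $V$ and its complement. The first diagonal block $\widehat\Theta$ is within $C/\sqrt d$ of $\Theta$. The second diagonal block and the residual $R=NV-V\widehat\Theta$ have norm at most $C/\sqrt d$. The spectra of the two diagonal blocks are thus at distance $\eta\ge c_0/2$. The quadratic residual bound \cite{Mathias,LiLi} states that deleting the off-diagonal blocks moves each ordered eigenvalue by at most $\|R\|^2/\eta$. This proves the first two estimates. The third follows from Ky Fan's maximum principle for $N^2$:
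\begin{equation}\label{kyfan}
\|\mu_{K_0}\|^2\ge\|NV\|_F^2=\|\widehat\theta\|^2+\|R\|_F^2 .
\end{equation}

Each $e_{ab}$ has mean $n_an_bQ_{ab}+O(d)$ and variance $O(nd)$. The map $e\mapsto\widehat\Theta$ sends $(n_an_bQ_{ab})$ to $\Theta$. It is $C/(nd)$-Lipschitz on nonnegative arrays whose row sums are at least $cnd$. This gives the bound in expectation.

Finally assume (B). For $i\in B_1$, let $x_i$ count the neighbours of $i$ in $B_2$, and let $y_i$ count its other neighbours. With $s=e_{12}/v_1$,
\[
R_{i2}=\frac{(1-s)x_i-sy_i}{\sqrt{D_{ii}v_2}},\qquad\text{and}\qquad1-s\ge e_{11}/v_1\ge c\ \text{ a.a.s.}
\]
The $x_i$ are independent binomial variables with a common mean and a common variance $\sigma^2\ge cd$. They are independent of $y$. By Chebyshev's inequality, $\|x-\E x\|^2=(1+o_{\mathbb P}(1))n_1\sigma^2$. The projection of $x-\E x$ on the span of $\one$ and $y$ has expected squared norm at most $2\sigma^2$. So the squared distance from $x$ to this span is a.a.s.\ at least $cnd$. As $D_{ii}v_2\le4nd^2$, we get $\|R\|_F^2\ge c/d$, and \eqref{kyfan} concludes the proof. \qed

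\subsection{Proof of Lemma~\ref{lem:bulk}}

\subsubsection{Symmetry for independent entries}

We compare a random matrix with its negative by Lindeberg's replacement method, one row at a time. See \cite{Chatterjee} for the use of this method on spectra.

\begin{lemma}\label{lem:sym}
Let $4\le d\le n$. Let $H$ be symmetric with zero diagonal, and let its entries above the diagonal be independent and centred, with $c/n\le\E h_{ij}^2\le C/n$ and $|h_{ij}|\le C/\sqrt d$. Let $\lambda(H)$ be its nonincreasing spectrum. For fixed $b\ge1$,
\[
\E\big[\asym(\lambda(H));\ \|H\|\le b\big]=O(n\log d/\sqrt d).
\]
\end{lemma}

\begin{proof}
Put $y=d^{-1/2}$ and $z=x+\mathrm iy$. Define $\Phi_H(x)=\sum_k\arg(z-\lambda_k(H))$, with arguments in $(0,\pi)$. The quantity $1-\pi^{-1}\arg(z-\lambda)$ differs from the indicator of $\{\lambda\le x\}$ by at most $\min(1,y/|x-\lambda|)$. Thus, when $\|H\|\le b$, formula \eqref{asym} gives
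\begin{equation}\label{smooth}
\asym(\lambda(H))\le Cny\log d+\int_{-b}^b|\Phi_H-\Phi_{-H}|\,dx .
\end{equation}

Delete row and column $k$ to get a minor $H'$. Let $h$ be the deleted column without its diagonal entry, and let $G=(z-H')^{-1}$. Then
\begin{equation}\label{schur}
\Phi_H=\Phi_{H'}+\arg(z-h^\top Gh),\qquad\im(z-h^\top Gh)\ge y .
\end{equation}
Indeed, the Schur determinant formula gives the identity modulo $2\pi$ on the upper half-plane. Continuity and the limit $z\to\mathrm i\infty$ fix the constant. So changing one row and column changes $\Phi_H$ by at most $\pi$. The Efron--Stein inequality, applied to the independent vectors $(h_{kj})_{j>k}$, yields $\operatorname{Var}\Phi_{\pm H}(x)\le Cn$.

To compare expectations, condition on $H'$. Put $s_j=\E h_j^2$, and write $z-h^\top Gh=w+\xi$ with $w=z-\sum_js_jG_{jj}$. Then $\E\xi=0$, and
\[
\E|\xi|^2\le\sum_j\E h_j^4\,|G_{jj}|^2+2\sum_{j\ne l}s_js_l|G_{jl}|^2\le\frac{C\|G\|_F^2}{nd}.
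\]
Since $-\im G_{jj}=y\sum_l|G_{jl}|^2$, we have $|w|\ge\im w\ge cy\|G\|_F^2/n$. Hence $\E|\xi|^2\le C|w|/(dy)$.

For $w$ and $w+\xi$ in the upper half-plane,
\[
|\arg(w+\xi)-\arg w-\im(\xi/w)|\le C|\xi/w|^2 .
\]
This is Taylor's formula if $|\xi/w|\le1/2$. Otherwise it holds because the arguments are bounded. It follows that
\[
|\E\arg(w+\xi)-\arg w|\le\frac{C}{dy\,|w|}.
\]
Diagonalizing $H'$ gives $w=z-\sum_l\beta_l^2/(z-\lambda_l(H'))$, with real $\beta_l$ independent of $z$. So $1/w$ is a diagonal entry of the resolvent of a real symmetric arrowhead matrix. It is therefore a convex combination of functions $1/(z-u)$ with $u$ real, and $\int_{-b}^b|w|^{-1}dx\le C\log d$. We conclude that
\begin{equation}\label{onerow}
\int_{-b}^b\big|\E[\Phi_H\mid H']-\Phi_{H'}-\arg w\big|\,dx\le\frac{C\log d}{dy}.
\end{equation}

Let $H_k$ be obtained from $H$ by negating the entries with $\min(i,j)\le k$. Then $H_0=H$, $H_n=-H$, and each $H_k$ satisfies the hypotheses. The matrices $H_{k-1}$ and $H_k$ have the same minor at $k$ and the same $w$. Applying \eqref{onerow} to both and summing over $k$ gives $\int_{-b}^b|\E\Phi_H-\E\Phi_{-H}|\,dx\le Cn\log d/(dy)$. The right side of \eqref{smooth} thus has expectation at most
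\[
C\big(ny\log d+\sqrt n+n\log d/(dy)\big)=O(n\log d/\sqrt d).\qedhere
\]
\end{proof}

\subsubsection{Normalization and averaging}

For one sample graph, $H=\sqrt d\;\overline D^{-1/2}(A-\E A)\overline D^{-1/2}$ satisfies the hypotheses of Lemma~\ref{lem:sym}, and $\|H\|\le C$ on $\cE$. We have
\[
N=\Gamma\big(\overline D^{-1/2}(\E A)\overline D^{-1/2}+H/\sqrt d\big)\Gamma .
\]
The first term in parentheses is $Z\Theta Z^\top$ with its diagonal removed, so its trace norm is $O(1)$. On $\cE$, \eqref{Gamma} gives $\|\Gamma-\id\|_*\le Cn/\sqrt d$. By the Lidskii--Mirsky inequality,
\begin{equation}\label{lidskii}
\|\mu-\lambda(H)/\sqrt d\|_1\le\|N-H/\sqrt d\|_*\le Cn/d\qquad\text{on }\cE .
\end{equation}
Off $\cE$ we have $\asym(\mu)\le2n$. Hence $\E\asym(\mu)\le Cn\log n/d$.

By the first expression in \eqref{asym}, $\asym$ is convex on nonincreasing lists. So the same bound holds for $\bar\mu$. By the second expression, deleting $M$ entries of modulus at most one changes $\asym$ by at most $2M$. This proves the estimate on $\asym(\nu)$.

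On $\cE$ the graph has at least $cnd$ edges, each with $h_{ij}^2\ge c/d$. Thus $\|H\|_F^2\ge cn$, while $\|H\|\le C$ and $\tr H=0$. The positive eigenvalues of $H$ therefore sum to at least $cn$, and at least $c_1n$ of them exceed some constant $c_1>0$. By \eqref{lidskii}, at most $Cn/\sqrt d$ of the corresponding $\mu_k$ are below $c_1/(2\sqrt d)$. So $\mu_k\ge c_1/(2\sqrt d)$ for all $k\le c_1n/2$.

Average this bound, and the bulk bound of Lemma~\ref{lem:outliers}, over the good graphs. The other graphs a.a.s.\ contribute $O(n^{-2})$, and removing $K$ shifts indices by at most $M$. This proves the last two assertions. \qed

\subsection{Proof of Theorem~\ref{thm:inverse}}

Constants here depend on $M$ and $\delta$. Put
\[
\sigma=\delta/100,\qquad\alpha=r/\kappa^2,\qquad\eps=1/(n\sqrt{\log n}).
\]
Let $m$ be the power of two in $(n/(2\kappa),n/\kappa]$, and put $\ell=\lceil3m/\kappa^2\rceil$. We have $n^{-1/2}\le r\le n^{-7/16}$ and $\log^2n\le\kappa\le n^{1/8}\log^2n$. Direct substitution gives
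\begin{equation}\label{scales}
\frac{r\sqrt{\log n}}{\kappa\sqrt m}+\frac{r\sqrt m}{n}+\frac{r\log n}{m}=O(\eps),\qquad
\eps=o(\alpha),\qquad\ell r\le4\alpha m,\qquad n/m=o(m).
\end{equation}

\subsubsection{Cells and flat vectors}

Inside $B_a$ choose $J_a=\lfloor(1-\sigma)n_a/(2m)\rfloor$ disjoint \emph{cells} of $2m$ vertices. The other $F_a$ vertices of $B_a$ are \emph{free}. The totals $J=\sum J_a$ and $F=\sum F_a$ satisfy
\[
n/(3m)\le J\le(1-\sigma)n/(2m),\qquad F\le2\sigma n .
\]

Identify each cell with a vector space over $\mathbb F_2$. Its \emph{flat vectors} are the $2m-1$ vectors $\chi/\sqrt{2m}$, where $\chi$ is a nonconstant character, extended by zero outside the cell.

Let $U_a$ be the space of vectors supported on $B_a$ and constant on each cell. Let $U_a'=U_a\cap z_a^\perp$, which has dimension $F_a+J_a-1$. The vectors $z_a$, the spaces $U_a'$ and the flat vectors give an orthogonal decomposition of $\R^n$.

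\subsubsection{Distribution of the eigenvalues}

For $k\le(n-M)/2$, pair the \emph{upper} value $\nu_k$ with the \emph{lower} value $\nu_{n-M+1-k}$. Call a pair \emph{balanced} if its sum has modulus at most $\alpha$. Its upper value is then at least $-\alpha/2$, and its lower value is at most $\alpha/2$. By the bound on $\asym(\nu)$, at most $n/\kappa^2+1$ values lie outside balanced pairs. Call a balanced pair \emph{strong} if $k\le\delta n$. Both of its values then have modulus at least $\delta r-\alpha$.

Cut the ordered sequence of balanced pairs into \emph{runs} of $m$ pairs, ignoring a final remainder. There are $(1-o(1))n/(2m)$ runs, of which $(\delta-o(1))n/m$ consist of strong pairs. Call a run \emph{tight} if its upper values span an interval of length at most $8rm/(\sigma n)=O(r/\kappa)$. These lengths sum to at most $2r$, so at most $\sigma n/(4m)$ runs are not tight.

Thus there are at least $J$ tight runs, and at least $\delta n/(2m)$ of them consist of strong pairs. Also $J_a\ge\delta n/(3m)$. Choose $\lceil\delta n/(5m)\rceil$ cells in $B_1$ and as many in $B_2$, and call them \emph{strong cells}. Give distinct tight runs to all cells, so that the strong cells receive runs of strong pairs.

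Each cell keeps only $m-\ell$ pairs of its run. The values not kept by any cell number $F+2\ell J-M$. Since $2\ell J\ge2n/\kappa^2$, at least $F+M$ of them lie in balanced pairs. Allot to $U_a'$ exactly $\lceil F_a/2\rceil$ of these pairs. Then add arbitrary single values until $U_a'$ has $F_a+J_a-1$ values. Exactly $(2\ell-1)J$ values remain, and we give $2\ell-1$ to each cell. Every cell now holds $2m-1$ values.

\subsubsection{The matrix on $U_a$}

We first obtain the right kernel and the right diagonal on free vertices, at the cost of small errors in the eigenvalues.

\begin{lemma}\label{lem:Ua}
There is a symmetric matrix $X_a$ with range in $U_a'$ such that:
\begin{enumerate}
\item[(i)] its off-diagonal entries are at least $-C\eps$;
\item[(ii)] its diagonal equals $t$ on the free vertices of $B_a$, and is a constant $O(\eps)$ on each cell;
\item[(iii)] the values allotted to $U_a'$ can be indexed as $\lambda_g$ by an orthonormal eigenbasis $\{g\}$ of $X_a$ in $U_a'$, with eigenvalues $x_g$, so that
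\[
|x_g-\lambda_g|\le8\alpha,\qquad x_g\le\lambda_g\ \text{ if }\lambda_g\ge5\alpha,\qquad x_g\ge\lambda_g\ \text{ if }\lambda_g\le-5\alpha .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinate vectors of free vertices and the normalized indicators of cells form a nonnegative orthonormal basis of $U_a$. Reserve one cell indicator $u_*$. Match the free vertices in pairs. If one vertex $o$ is left over, match it with a second cell indicator.

Assign the allotted pairs to the matched pairs of basis vectors. Assign the single values to the unmatched indicators other than $u_*$. Define $Y$ as the sum of the following terms:
\begin{itemize}
\item $(\lambda-4\alpha)_+(uv^\top+vu^\top)$, for a matched pair $u,v$ with upper value $\lambda$;
\item $\operatorname{sign}(\lambda)(|\lambda|-4\alpha)_+uu^\top$, for an unmatched vector $u$ with value $\lambda$.
\end{itemize}
Then $Yu_*=0$. All entries of $Y$ are at least $-r/m$, and its diagonal entries have modulus at most $r/m$. On $U_a\cap u_*^\perp$, its eigenvalues are within $5\alpha$ of the allotted values. Each value of modulus at least $5\alpha$ has moved towards zero by at least $3\alpha$.

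Put $w=u_*-z_a$ and $\gamma=2/\|w\|^2\le2$. The reflection $R=\id-\gamma ww^\top$ exchanges $u_*$ and $z_a$. With $y=Yz_a$,
\[
RYR-Y=\gamma(wy^\top+yw^\top)+\gamma^2(z_a^\top y)\,ww^\top .
\]
We have $-n_a^{-1/2}\le w_i\le m^{-1/2}$ and $|z_a^\top y|\le r$. Also $|y_i|\le Cr/\sqrt n$ for $i\ne o$, while $0\le y_o\le Cr\sqrt{m/n}$. Using the sign of $y_o$, all entries of $RYR-Y$ are at least $-C(r/m+r\sqrt m/n)$. Since $w_o=-n_a^{-1/2}$, its diagonal entries are $O(r/m+r\sqrt m/n)$. By \eqref{scales}, both errors are $O(\eps)$.

Let $\Pi=\id-z_az_a^\top$. We take
\[
X_a=RYR+\Pi\diag(h)\Pi,
\]
where $h$ is supported on the free vertices of $B_a$. For $i,j\in B_a$, the last term has entries
\[
h_i\one_{\{i=j\}}-\frac{h_i+h_j}{n_a}+\frac{\sum_kh_k}{n_a^2}.
\]
The map from $h$ to the free diagonal entries of this term is within $3/n_a$ of the identity in the $\ell^\infty$ operator norm. So there is $h$ with $\|h\|_\infty\le3\alpha$ for which $(X_a)_{ii}=t_i$ at every free vertex. All other entries change by $O(\alpha/n)=O(\eps)$.

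The range of $X_a$ lies in $U_a'$, so its diagonal is constant on cells. This proves (i) and (ii). By Weyl's inequality on $U_a'$, the last term moves the eigenvalues by at most $3\alpha$, which proves (iii).
\end{proof}

\subsubsection{Transfers}

A \emph{transfer} of size $\tau\in[0,\lambda-\lambda']$ replaces two values $\lambda\ge\lambda'$ by $\lambda-\tau$ and $\lambda'+\tau$. The original values remain the eigenvalues of
\begin{equation}\label{transfer}
\begin{pmatrix}\lambda-\tau&\pm\omega\\ \pm\omega&\lambda'+\tau\end{pmatrix},
\qquad\omega^2=\tau(\lambda-\lambda'-\tau)\le2r\tau ,
\end{equation}
for either sign. This is the classical plane rotation used to prescribe a diagonal \cite{ChanLi}.

Each value will take part in at most one transfer, and every transfer will have size $O(\alpha)=o(r)$. A value at least $-5\alpha$ can thus be lowered against the lower value of a strong pair. A value at most $5\alpha$ can be raised against the upper value of a strong pair.

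For a cell $I\subset B_a$, put $S_I=2m\,(t_i-(X_a)_{ii})$, where $i\in I$. The \emph{excess} of $I$ is the sum of its current values minus $S_I$. Initially its modulus is at most $\alpha m+2\ell r+4\alpha m=O(\alpha m)$. We turn every $\lambda_g$ into $x_g$ and remove every excess, in three rounds.

\emph{Round 1.} Turn each $\lambda_g$ into $x_g$ by one transfer with a strong cell outside the block that supports $g$. Lemma~\ref{lem:Ua}(iii) ensures that the required direction is available. This takes at most $F+J\le3\sigma n$ transfers.

\emph{Round 2.} Remove the excess of each cell that is not strong by $\lfloor\sigma m\rfloor$ equal transfers with strong cells. Use upper values of its run if the excess is positive, and lower values otherwise. This takes at most $\sigma n$ transfers.

Each of $B_1$ and $B_2$ has at least $\delta n/(5m)$ strong cells. We can therefore spread these $4\sigma n$ or fewer transfers so that no strong cell is used more than $m/4$ times. Each strong cell then has excess of modulus at most $C_1\alpha m$, for a constant $C_1$. These excesses sum to zero, because transfers preserve the total and
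\[
\sum_k\nu_k=\sum_it_i=\sum_a\tr X_a+\sum_IS_I=\sum_gx_g+\sum_IS_I .
\]

\emph{Round 3.} While two strong cells have excesses $e>0>e'$, transfer $\min(4C_1\alpha,e,-e')$ from an unused upper value in the run of the first to an unused lower value in the run of the second. A cell takes part in at most $m/4$ transfers of size $4C_1\alpha$. Every smaller transfer settles a cell, so there are at most $J$ of them. Since $m/2+J<m-\ell$, unused values never run out.

The modified values of every cell $I$ now lie in $[-r,r]$ and sum to $S_I$.

\subsubsection{The matrix on a cell}

Fix a cell $I$, and let $\beta$ be the positive part of the largest upper value in its run. Compare its modified values with the template made of $m-1$ copies of $\beta$ followed by $m$ copies of $-\beta$. The values from the run are within $O(r/\kappa)$ of $\pm\beta$, and there are only $2\ell-1$ other values. Sorting does not increase Euclidean distance. So the sorted values differ from the template by a vector $\zeta$ with
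\[
\|\zeta\|^2\le Cmr^2/\kappa^2,\qquad\|\zeta\|_\infty\le2r .
\]

Fix a nonzero element $u_0$ of the cell. Assign the $m-1$ largest values, in uniformly random order, to the nonconstant characters with $\chi(u_0)=1$. Assign the other $m$ values in the same way to the characters with $\chi(u_0)=-1$. Let $x_\chi$ be the value given to $\chi$. Define $X_I$ on $I\times I$, and by zero elsewhere, by
\[
(X_I)_{ij}=\frac1{2m}\sum_{\chi\ne1}x_\chi\,\chi(i+j).
\]
The flat vectors of $I$ are eigenvectors of $X_I$, with eigenvalues $x_\chi$. The diagonal of $X_I$ on $I$ is $S_I/(2m)$. If $i+j=u_0$, the sum is the total of the $m-1$ largest values minus the total of the others, so it is at least $-r$.

Now let $u=i+j\notin\{0,u_0\}$. Each of the two classes of characters has exactly $m/2$ members with $\chi(u)=-1$. The template therefore contributes $-\beta$ to the sum. Within a class, $\zeta$ contributes its total minus twice the sum over a uniform subset of size $m/2$. This has mean $O(r)$. Bernstein's inequality holds for sampling without replacement, by Hoeffding's convex comparison \cite[Theorem 4]{Hoeffding}. It bounds the deviation by $C(\|\zeta\|\sqrt{\log n}+r\log n)$, with probability at least $1-n^{-3}$.

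Divide by $2m$, use \eqref{scales}, and take a union bound. With probability $1-O(1/n)$, all off-diagonal entries of all the matrices $X_I$ are at least $-C\eps$.

\subsubsection{Assembly}

Every modified value is now attached to one basis vector, either some $g$ or a flat vector. Transfer number $s$ involves two such vectors $u_s$ and $v_s$. They have disjoint supports, and we may take $v_s$ to be flat. Let $\omega_s$ be as in \eqref{transfer}, let $\eta_s$ be independent uniform signs, and set
\[
X=\sum_aX_a+\sum_IX_I+\sum_s\eta_s\omega_s\,(u_sv_s^\top+v_su_s^\top).
\]

Clearly $XZ=0$. In the basis formed by the vectors $g$ and the flat vectors, $X$ is block diagonal. Its blocks are the untouched values and the matrices \eqref{transfer}. Its spectrum on the complement of the columns of $Z$ is therefore exactly $\nu$.

The last sum has zero diagonal, because $u_s$ and $v_s$ have disjoint supports. Lemma~\ref{lem:Ua}(ii) and the definition of $S_I$ then give $X_{ii}=t_i$ for every $i$.

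Finally, the $u_s$ are orthonormal and $v_s(j)^2\le1/(2m)$. For all $i$ and $j$,
\[
\sum_s\omega_s^2\,u_s(i)^2v_s(j)^2\le\frac{Cr\alpha}{m}=\frac{Cr^2}{\kappa^2m}.
\]
By Hoeffding's inequality, a union bound and \eqref{scales}, all entries of the last sum in $X$ are $O(\eps)$ with probability $1-O(1/n)$. The other two sums have off-diagonal entries at least $-C\eps$, since the terms within each sum have disjoint supports. Hence $X_{ij}\ge-C\eps$ for $i\ne j$. Every step above is explicit and takes polynomial time. \qed

\end{document}
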